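# Exact confidence bounds for reproducing kernel based nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine, up to a factor $1+o(1)$, the smallest $L^2$ error that a regression estimator can guarantee with probability $1-\delta$ from $n$ noisy random samples. The result holds for all $\delta\le 1/2$ with $\log(1/\delta)=o(n)$. It covers both classes in the main theorem of Bousselmi, Dupuy and Karoui: bounded Sobolev functions of any smoothness $s>0$, and bandlimited functions. It also covers the balls associated with every Mercer kernel of infinite rank. For such kernels, the optimal scheme is a projection with explicit weights, which reduce to Pinsker's weights at moderate confidence. For $s<1/2$, gaps in the design change the optimal bound at high confidence, and we compute this change exactly.

## 1 Introduction

A basic task of learning theory is to recover a function from a training set, with an error bound that fails only with a prescribed probability. We consider the model
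$$Y_i=f(X_i)+\eta_i,\qquad 1\le i\le n,$$
where the $X_i$ are independent with uniform law $\rho$ on $I=[-1,1]$. The $\eta_i$ are i.i.d., independent of the design, and satisfy
$$\mathbb E e^{u\eta_i}\le e^{\sigma^2u^2/2},\qquad u\in\mathbb R.\tag{1}$$
This includes Gaussian noise, and centered noise bounded by $\sigma$. We write $\|\cdot\|$ for the norm of $L^2(\rho)$, so that $\|\cdot\|_{L^2(I)}=\sqrt2\|\cdot\|$, and we put
$$v=\sigma^2/n,\qquad t=\log(1/\delta).$$

Bousselmi, Dupuy and Karoui [1, Theorem 1] study the empirical projection on the Legendre polynomials of degree at most $N$. For bounded $f$ and bounded noise, they bound its error, with probability $1-\delta$, by a multiple of $N\sqrt{t/n}$ plus an approximation term. This gives the order $(t/n)^{s/(2s+2)}$ for $f\in H^s(I)$. For bandlimited $f$ and fixed $\delta$, it gives the order $\log n/(\sqrt n\log\log n)$. Related schemes are analysed in [2].

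Better orders are classical, see [3] for smooth functions and [4] for entire functions. Pinsker [5] found the exact minimax mean square error over ellipsoids in white noise. His theorem was carried over to regression in [6, 7], and to other functions of the $L^2$ error, which covers fixed $\delta$, in [8]. For general random designs, [9] characterizes the minimax mean square error up to a universal constant. The dependence on $\delta$ is studied up to constants in [10, 11, 12]. Exact large deviation results exist for other problems, such as estimation at a point [13].

If $P_n$ is Pinsker's risk, Gaussian concentration bounds the squared error in white noise by $(\sqrt{P_n}+\sqrt{2vt})^2$. We shall see that this is not optimal when the two terms are comparable. We know of no earlier exact result in that range, even in white noise.

Our goal is the best possible form of [1, Theorem 1]. Let $\mathcal H$ be a Hilbert space of functions on $I$ with
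$$\|f\|_{\mathcal H}^2=\sum_{k\ge1}\langle f,\varphi_k\rangle^2/\mu_k,$$
where the $\varphi_k$ are orthonormal in $L^2(\rho)$ and the $\mu_k>0$ decrease to zero. Let
$$\mathcal F=\{f\in\mathcal H:\ \|f\|^2_{\mathcal H}\le Q,\ \|f\|_\infty\le B\}.$$
We denote by $r_n(\delta)$ the infimum of the numbers $r$ for which some estimator satisfies $\mathbb P(\|\widehat f-f\|>r)\le\delta$ for every $f\in\mathcal F$ and every noise law obeying (1).

To describe our findings, we define, for $x>0$ and $\alpha>1$,
$$h(x,\alpha)=\frac{(1-x)_+}{1+\sqrt{x\,(1-(1-x)/\alpha)}},\qquad \Phi(x,\alpha)=-\alpha\log\Big(1-\frac{h(x,\alpha)^2}{\alpha}\Big),$$
and
$$F_{t,Q}(\tau,\alpha)=\tau Q+2\alpha vt+v\sum_{k\ge1}\Phi(\tau/\mu_k,\alpha),\qquad \mathcal R(t,Q)=\inf_{\tau>0,\ \alpha>1}F_{t,Q}(\tau,\alpha).$$

First, if $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of a Mercer kernel, Theorem 1 states that
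$$r_n(\delta)^2\sim\mathcal R(t,Q)\qquad\text{whenever }\ \log2\le t=o(n).$$
This applies to bandlimited functions and to $H^s(I)$ with $s>1/2$.

Second, for $H^s(I)$ with $0<s\le1/2$, Theorem 2 states that, in the same range of $t$,
$$r_n(\delta)^2\sim\mathcal S(t):=\sup_{\chi\in\mathcal F}\Big\{\|\chi\|^2+\mathcal R\big(t-\mathcal D(\chi),\,Q-\|\chi\|_{\mathcal H}^2\big)\Big\},\qquad \mathcal D(\chi)=n\int\big(1-e^{-\chi^2/2\sigma^2}\big)d\rho .$$
Note that $\mathcal R=-\infty$ when one of its arguments is negative. For $s<1/2$, this reduces to
$$r_n(\delta)^2\sim\inf_{\tau>0,\ \alpha\ge\alpha_*}F_{t,Q}(\tau,\alpha),\qquad \alpha_*=\frac{B^2/2\sigma^2}{1-e^{-B^2/2\sigma^2}}>1.\tag{2}$$

In these results $\mathcal H,Q,B,\sigma$ are fixed. The estimators depend on them and on $\delta$. The lower bounds already hold for Gaussian noise.

Section 2 collects the preliminaries, and Section 3 proves the lower bounds. Section 4 treats Mercer kernels and Section 5 treats low smoothness. In Section 6 we evaluate the bounds on examples.

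## 2 Mathematical preliminaries

Limits are taken as $n\to\infty$, along any sequence $\delta=\delta_n$ with $\log 2\le t=o(n)$. The number $\epsilon>0$ is small and fixed. Constants $C$ may depend on $\mathcal H,Q,B,\sigma$, and constants $C_\epsilon$ also on $\epsilon$.

### 2.1 Reproducing kernels and Sobolev spaces

On $H^s(I)$ we use the Hilbert form of the usual norm,
$$\|f\|_{\mathcal H}^2=\sum_{j\le[s]}\int_I|f^{(j)}|^2+\iint_{I^2}\frac{|f^{([s])}(x)-f^{([s])}(y)|^2}{|x-y|^{1+2(s-[s])}}\,dx\,dy,$$
without the last term when $s$ is an integer. It is classical that $\mu_k\asymp k^{-2s}$. We distinguish two cases.

**Case A: $\mathcal H$ is the RKHS of a Mercer kernel of infinite rank.** By Mercer's theorem, the series $\sum\mu_k\varphi_k^2$ converges uniformly. Hence
$$\kappa(\tau):=\sup_{x}\sum_k\min(1,\mu_k/\tau)\varphi_k(x)^2=o(1/\tau)\qquad(\tau\to0).\tag{3}$$

**Case B: $\mathcal H=H^s(I)$ with $0<s\le1/2$.** Let $\Pi$ be the orthogonal projection on the step functions over $J$ equal cells. Writing the variance on each cell as a double integral gives
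$$\|f-\Pi f\|\le CJ^{-s}\|f\|_{\mathcal H}.\tag{4}$$
Comparing increments gives
$$\|\min(f,B)\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad \Big\|\Big(\sum_j f_j^2\Big)^{1/2}\Big\|_{\mathcal H}^2\le\sum_j\|f_j\|_{\mathcal H}^2.\tag{5}$$
For the same reason, $\|\cdot\|_{\mathcal H}^2$ is a Dirichlet form. From (4) and $\|\Pi f\|\le\sqrt J\|f\|_1$, optimizing in $J$, we get Nash's inequality
$$\|f\|^{2+4s}\le C\|f\|_{\mathcal H}^2\|f\|_1^{4s}.$$
By [14, Theorem 2.1], the associated semigroup at time $u$ then maps $L^1$ to $L^\infty$ with norm at most $Cu^{-1/(2s)}$. Taking $u=\mu_N$ and interpolating, we obtain
$$\Big\|\sum_{k\le N}\theta_k\varphi_k\Big\|_\infty\le(CN)^{1/q}\Big\|\sum_{k\le N}e^{\mu_N/\mu_k}\theta_k\varphi_k\Big\|_q\quad(q\ge2),\qquad\sum_{k\le N}\varphi_k^2\le CN.\tag{6}$$
The second inequality follows from the first with $q=2$.

### 2.2 The functions $\mathcal R$ and $\mathcal S$

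Solving a quadratic equation shows that
$$h(x,\alpha)=\min\{h\ge0:\ (1-h)^2/x+h^2/\alpha\le1\}.\tag{7}$$
By the Cauchy–Schwarz inequality, $h=h(x,\alpha)$ therefore satisfies
$$\big(hz-(1-h)\theta\big)^2\le x\theta^2+\alpha z^2,\qquad \theta,z\in\mathbb R.\tag{8}$$
The function $\mathcal R$ is nondecreasing in each argument, and $\mathcal R(\vartheta t,\vartheta Q)\ge\vartheta\mathcal R(t,Q)$ for $0<\vartheta\le1$. The concavity of $1-e^{-y}$ gives
$$2v\mathcal D(\chi)\le\|\chi\|^2\le2\alpha_*v\mathcal D(\chi)\qquad\text{if }|\chi|\le B.\tag{9}$$

**Lemma 1.** *(a) $\Phi$ is convex and nonincreasing in each variable, and $\Phi\ge h^2\ge(1-\sqrt x)_+^2$.*

*(b) For all $t,u\ge0$,*
$$\mathcal R(t,Q)+2vu\le\mathcal R(t+u,Q)\le\frac{\mathcal R(t,Q)}{1-\epsilon}+\frac{2vu}\epsilon,\qquad \mathcal S(t+u)\le\frac{\mathcal S(t)}{1-\epsilon}+\frac{Cvu}{\epsilon}.$$

*(c) We have $2vt\le\mathcal R(t,Q)\le\mathcal S(t)\to0$ and $\mathcal R(0,Q)/v\to\infty$. In Case B, $\mathcal R(0,Q)/v\ge n^{1/(2s+1)}/C$.*

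*Proof.* (a) The constraint in (7) is jointly convex in $(h,x,\alpha)$, and it weakens as $x$ or $\alpha$ grows. The function $-\alpha\log(1-h^2/\alpha)$ is the perspective of $-\log(1-y)$ evaluated at $y=h^2$. It is thus jointly convex, increasing in $h$ and decreasing in $\alpha$. Minimizing over $h$ gives the first assertions. The inequalities follow from (7).

(b) The first inequality holds because $\alpha>1$. For the second, pairs with $\alpha\le1/\epsilon$ satisfy $F_{t+u,Q}\le F_{t,Q}+2vu/\epsilon$. A pair with $\alpha>1/\epsilon$ is first replaced by $(\tau/(1-\epsilon),1/\epsilon)$. By (7) the weights $h$ do not increase, and $-\epsilon^{-1}\log(1-\epsilon h^2)\le h^2/(1-\epsilon)$. So the replacement multiplies $F_{t,Q}$ by at most $1/(1-\epsilon)$.

Next let $\chi\in\mathcal F$ with $\mathcal D(\chi)\le t+u$. Choose $\chi'=\vartheta\chi$, with $0\le\vartheta\le1$, such that $\mathcal D(\chi')=\min(\mathcal D(\chi),t)$. The derivative of $1-e^{-y}$ is bounded below on $[0,B^2/2\sigma^2]$, so $\|\chi\|^2\le\|\chi'\|^2+Cvu$. Applying the bound just proved to $\mathcal R(t-\mathcal D(\chi')+u,\,Q-\|\chi'\|_{\mathcal H}^2)$ gives the inequality for $\mathcal S$.

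(c) Fixing $\alpha=2$ and an arbitrarily small $\tau$ shows that $\mathcal R(t,Q)\to0$. By (9), $\mathcal S(t)\le\mathcal R(t,Q)+2\alpha_*vt$. For each $k$, either $\tau\ge\mu_k/4$ or the first $k$ weights are at least $1/2$. Hence $\mathcal R(0,Q)\ge\frac14\min(Q\mu_k,vk)$, which gives the remaining claims. ∎

### 2.3 Concentration and minimax inequalities

We use two known results.

**Matrix Bernstein inequality** [15]. Let $\Psi_1,\dots,\Psi_n$ be i.i.d. in $\mathbb R^N$, with $|\Psi_1|^2\le\kappa$ and $\mathbb E\Psi_1\Psi_1^T\preceq \mathrm{Id}$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_i\Psi_i\Psi_i^T-\mathbb E\Psi_1\Psi_1^T\Big\|_{\rm op}>\epsilon\Big)\le2Ne^{-n\epsilon^2/(3\kappa)}.\tag{10}$$

**Minimax theorem** [16, Chapter 6]. Let $a$ range over a closed convex subset of a Euclidean space, and $b$ over a convex set. Let $G(a,b)$ be continuous and concave in $a$, and convex in $b$. If some $G(\cdot,b_0)$ has compact upper level sets, then $\inf_b\sup_aG=\sup_a\inf_bG$.

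The next lemma uses the Gaussian linearization of [17].

**Lemma 2.** *Let $\zeta$ be a finite-dimensional random vector with $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{v|u|^2/2}$ for all $u$. Let $z\mapsto a+Lz$ be an affine map into a Hilbert space, with $\|L\|_{\rm op}^2<\alpha$ and $\|a+Lz\|^2\le\beta+\alpha|z|^2$ for all $z$. Then, for every real $t$,*
$$\mathbb P\Big(\|a+L\zeta\|^2>\beta+2\alpha vt-\alpha v\log\det(\mathrm{Id}-L^*L/\alpha)\Big)\le e^{-t}.$$

*Proof.* Write $e^{\|y\|^2/2}=\mathbb E e^{\langle \xi,y\rangle}$ with $\xi$ standard Gaussian. By Fubini's theorem, $\mathbb E\exp(\|a+L\zeta\|^2/2\alpha v)$ is at most its value for $\zeta\sim N(0,v\,\mathrm{Id})$. That value is a Gaussian integral with exponent $(\|a+Lz\|^2-\alpha|z|^2)/2\alpha v$. The maximum of this exponent is at most $\beta/2\alpha v$, so the integral is at most $e^{\beta/2\alpha v}\det(\mathrm{Id}-L^*L/\alpha)^{-1/2}$. Markov's inequality concludes. ∎

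## 3 Lower bounds for arbitrary regression estimators

We draw the coefficients of $f$ at random, as Pinsker does, and we also change the law of the data. The link between exponential quadratic losses and entropy constrained changes of measure comes from risk-sensitive estimation [18, 19]. The term $\mathcal D(\chi)$ comes from the two-point Hellinger argument used for linear functionals [20].

Consider one coordinate $\theta\sim N(0,S)$, observed through $y\sim N(\gamma\theta,w)$ instead of $N(\theta,1)$. Its posterior variance $m$, and twice the mean Kullback–Leibler divergence $D$ between the two observation laws, are
$$m=\frac{Sw}{\gamma^2S+w},\qquad D=(1-\gamma)^2S+w-1-\log w.\tag{11}$$

**Lemma 3.** *Let $t,Q>0$, and suppose that $\mathcal R=\mathcal R(t,Q)$ satisfies $v\le\mathcal R<\mu_1Q$. There exist an integer $N\ge1$, a number $t_2\ge0$, and numbers $S_k\in[0,\epsilon^{-2}]$, $\gamma_k\in[0,1]$, $w_k\in[1,2/\epsilon]$ for $k\le N$, such that, with the notation (11):*

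1. *$N\le2\mathcal R/(\epsilon^2v)$ and $\mu_NQ>\epsilon\mathcal R$;*
2. *$\sum vS_k/\mu_k\le Q$ and $\max vS_k/\mu_k\le\epsilon^5Q$;*
3. *$\frac12\sum D_k+t_2\le t$;*
4. *$v\sum m_k+2vt_2\ge(1-5\epsilon)\mathcal R-2\epsilon^{-6}v$.*

*Proof.* Let $N_1=\lceil\mathcal R/(\epsilon^2v)\rceil$, and let $N$ be the number of $k\le N_1$ with $\mu_kQ>\epsilon\mathcal R$. Let $F^N$ be $F_{t,Q}$ with the sum restricted to $k\le N$.

Suppose that $F^N(\tau,\alpha)\le\mathcal R$, and put $\tau'=\tau/(1-\epsilon)^2+\epsilon\mathcal R/Q$. Then $\tau'\ge\mu_{N+1}$. This is clear if $N<N_1$. If $N=N_1$, then $vNh(\tau/\mu_N,\alpha)^2\le\mathcal R$, so $h(\tau/\mu_N,\alpha)\le\epsilon$ and $\tau\ge(1-\epsilon)^2\mu_N$. It follows that
$$\mathcal R\le F_{t,Q}(\tau',\alpha)=F^N(\tau',\alpha)\le F^N(\tau,\alpha)/(1-\epsilon)^2+\epsilon\mathcal R.$$
Thus $\inf F^N\ge(1-\epsilon)^3\mathcal R$.

For $h=h(x,\alpha)$, set
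$$w=\frac1{1-h^2/\alpha},\qquad\gamma=\Big(1-\frac h\alpha\Big)w,\qquad S=\frac h{\gamma(1-h)}.$$
Then $1-\gamma=h(1-h)w/\alpha$ and $m=h/(1-h/\alpha)$. For $x<1$ we have $x=(1-h)^2w$ and $\Phi=\alpha\log w$. As functions of $(h,\alpha)$, these satisfy
$$\partial_hx=-2(1-h)w\gamma,\quad\partial_\alpha x=-(1-\gamma)^2,\quad\partial_h\Phi=2hw,\quad\partial_\alpha\Phi=\log w-w+1.$$
Moreover $xS=(1-h)m$ and $\alpha[(1-\gamma)^2S+w-1]=hm$. Returning to the variables $(x,\alpha)$, we get
$$\partial_x\Phi=-S,\qquad\partial_\alpha\Phi=-D,\qquad\Phi=m-xS-\alpha D.\tag{12}$$
For $x\ge1$ we have $\Phi=S=D=m=0$. So $\Phi$ is $C^1$ and (12) holds everywhere.

The function $F^N$ extends continuously to $\tau=0$ and tends to infinity with $\tau+\alpha$. Also $\partial_\tau F^N\to-\infty$ as $\tau\to0$. Hence $F^N$ has a minimizer on $\{\tau>0,\ \alpha\ge1+\epsilon\}$. Define $S_k,\gamma_k,w_k$ there, with $x=\tau/\mu_k$. The first order conditions read
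$$\sum vS_k/\mu_k=Q,\qquad t_2:=t-\tfrac12\sum D_k\ge0,$$
with $t_2=0$ unless $\alpha=1+\epsilon$. By (12), the minimum equals $v\sum m_k+2(1+\epsilon)vt_2$. Also $m_k,w_k\le2/\epsilon$.

Now replace $S_k$ by $\min(S_k,\epsilon^{-2})$. Since $1/m=1/S+\gamma^2/w$, this divides $m_k$ by at most $1+2\epsilon$. Then set $S_k=0$ for the indices with $vS_k/\mu_k>\epsilon^5Q$, of which there are at most $\epsilon^{-5}$. Neither change increases $D_k$, and the four properties follow. ∎

**Proposition 1.** *Let $\mathcal T(t)=\mathcal R(t,Q)$ in Case A and $\mathcal T(t)=\mathcal S(t)$ in Case B. Then $r_n(\delta)^2\ge(1-o(1))\mathcal T(t)$, even if the noise is known to be $N(0,\sigma^2)$.*

*Proof.* **Step 1: parameters.** Let $t_0=t_0(\epsilon)$ be a large constant. Put $t'=(1-\epsilon^2)t$ if $t>t_0$, and $t'=0$ otherwise. By Lemma 1, for large $n$ there is $\chi\in\mathcal F$, with $\chi=0$ in Case A, such that
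$$\|\chi\|^2+\mathcal R\big(t'-\mathcal D(\chi),Q-\|\chi\|_{\mathcal H}^2\big)\ge(1-C\epsilon)\mathcal T(t).$$
Apply Lemma 3 to
$$t_1=t'-\mathcal D(\chi)+\tfrac1{10},\qquad Q_1=(1-\epsilon)(Q-\|\chi\|_{\mathcal H}^2)+\epsilon Q/2,\qquad \mathcal R_1=\mathcal R(t_1,Q_1).$$
Its hypothesis holds for large $n$, by Lemma 1(c).

If $t\le t_0$, put $\chi_*=0$. In that case $\chi=0$ and $t_2\le1/10$. If $t>t_0$, put
$$\chi_*=\sqrt{2vt_2}\,\varphi_1\ \text{ in Case A},\qquad \chi_*=\big((1-\epsilon)^2\chi^2+2vt_2\big)^{1/2}\ \text{ in Case B}.$$
Using (5) and $vt_2\to0$, we have in all cases
$$\mathcal D(\chi_*)\le\mathcal D(\chi)+t_2,\qquad\|\chi_*\|_\infty\le(1-\epsilon)B+o(1),\qquad Q_1+\|\chi_*\|_{\mathcal H}^2\le(1-\epsilon/2)Q+o(1),\tag{13}$$
and, for large $n$,
$$v\sum m_k+\|\chi_*\|^2\ge(1-C\epsilon)\mathcal T(t).\tag{14}$$

**Step 2: the prior.** Let $v'=v/(1+\epsilon)$ and $g=\sum_{k\le N}\theta_k\varphi_k$, with independent $\theta_k\sim N(0,v'S_k)$. Let $\kappa_N=\|\sum_{k\le N}\varphi_k^2\|_\infty$.

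In Case A, (3) and property 1 give $\kappa_N=o(1/\mathcal R_1)=o(n/N)$. Hence $\mathbb E\|g\|_\infty^2\le\kappa_NNv/\epsilon^2\to0$.

In Case B, property 1 and Lemma 1(c) give $N\le C_\epsilon n^{1/(2s+1)}$. By (6), $\kappa_N\le CN$ and $\mathbb E\|g\|_\infty=O(N^{1/q}\sqrt{Nv})$. This tends to zero for a large fixed $q$.

So in both cases $\|g\|_\infty\to0$ in probability, and $\kappa_N\log(2N)=o(n)$.

By property 2, $\|g\|_{\mathcal H}^2$ has mean at most $Q_1$. Both it and the centered variable $\langle g,\chi_*\rangle_{\mathcal H}$ have variance at most $2\epsilon^5Q^2$. By (13) and Chebyshev's inequality, both functions $g\pm\chi_*$ belong to $\mathcal F$ with probability at least $1-C\epsilon^3$.

**Step 3: two joint laws.** Fix an estimator $\widehat f$. Under $\mathbb P$, draw $\theta$ and a uniform sign $\varsigma$, and generate the data from $f=g+\varsigma\chi_*$ with Gaussian noise. The sign is omitted if $t\le t_0$.

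Under $\widetilde{\mathbb P}$, draw $\theta$ in the same way, and then independent $y_k\sim N(\gamma_k\theta_k,v'w_k)$. Independently, draw the $X_i$ from
$$d\widetilde\rho=\frac{e^{-\chi_*^2/2\sigma^2}}{1-\mathcal D(\chi_*)/n}\,d\rho\le(1+o(1))\,d\rho .$$
Let $A=(\varphi_k(X_i))_{i\le n,\,k\le N}$ and $\Omega=\{A^TA\preceq(1+\epsilon)n\,\mathrm{Id}\}$. By (10), $\widetilde{\mathbb P}(\Omega)\to1$. On $\Omega$, set
$$Y=Ay+\xi,\qquad \xi\sim N(0,\sigma^2\mathrm{Id}-v'AA^T),$$
with $\xi$ drawn independently of $(\theta,y)$. Off $\Omega$, draw $Y\sim N(A\theta,\sigma^2\mathrm{Id})$. Finally, choose the sign $\varsigma$ that maximizes $\|\widehat f-g-\varsigma\chi_*\|$, and put $f=g+\varsigma\chi_*$. Then
$$\|\widehat f-f\|^2\ge\|\widehat f-g\|^2+\|\chi_*\|^2.$$

On $\Omega$, given $(X,y,Y)$, the $\theta_k$ are independent Gaussian variables with variances $v'm_k$. Therefore $\|\widehat f-g\|^2$ stochastically dominates $v'\sum m_kZ_k^2$, with independent standard normal $Z_k$. Since $m_k\le\epsilon^{-2}$, Chebyshev's inequality bounds this sum below by $(1-\epsilon)v'\sum m_k-C_\epsilon v$, with probability at least $1-\epsilon^3$. With (14) and Step 2, the event
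$$E=\{f\in\mathcal F,\ \|\widehat f-f\|^2>(1-C\epsilon)\mathcal T(t)\}$$
has $\widetilde{\mathbb P}(E)\ge1-C\epsilon^3$.

**Step 4: the divergence.** If $y$ had law $N(\theta,v'\mathrm{Id})$, then $Ay+\xi$ would have law $N(A\theta,\sigma^2\mathrm{Id})$. By the data processing inequality, the mean divergence of the law of $Y$ given $(\theta,X)$ from $N(A\theta,\sigma^2\mathrm{Id})$ is at most $\frac12\sum D_k$. Expanding the Gaussian density shifted by $\varsigma\chi_*$, and using the definition of $\widetilde\rho$, we get for $t>t_0$
$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le\log2+\tfrac12\sum D_k-n\log\Big(1-\frac{\mathcal D(\chi_*)}n\Big)+\widetilde{\mathbb E}|Z|,$$
where $Z=\sigma^{-2}\sum_i\chi_*(X_i)(Y_i-g(X_i))$.

Given $X$, the vector $Y-A\theta$ is centered, with covariance at most $C_\epsilon\sigma^2\mathrm{Id}$. By (9), it follows that $\widetilde{\mathbb E}Z^2\le C_\epsilon\|\chi_*\|^2/v\le C_\epsilon t$. By (13) and property 3,
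$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le(1-\epsilon^2+o(1))t+C_\epsilon\sqrt t+1.$$
If $\mathbb P(E)\le\delta$, data processing would give $\mathrm{KL}\ge(1-C\epsilon^3)t-\log2$. This is impossible when $\epsilon$ is small and $t_0$ and $n$ are large.

For $t\le t_0$ we have $\mathrm{KL}\le1/10$. Pinsker's inequality gives $\mathbb P(E)\ge1-C\epsilon^3-\sqrt{1/20}>1/2\ge\delta$.

So $\mathbb P(E)>\delta$ in both cases. Hence, for some $f\in\mathcal F$, the squared error exceeds $(1-C\epsilon)\mathcal T(t)$ with probability greater than $\delta$. Since $\epsilon$ is arbitrary, the proposition follows. ∎

## 4 Nonparametric regression by weighted projection operators

In this section we are in Case A. Given $\tau>0$ and $\alpha>1$, let $N=\#\{k:\mu_k>\tau\}$. Let $\widehat\theta$ be the vector of least squares coefficients of the data on $\varphi_1,\dots,\varphi_N$, with $\widehat\theta=0$ if it is not unique. Our estimator is
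$$\widehat f_{\tau,\alpha}=\sum_{k\le N}h(\tau/\mu_k,\alpha)\,\widehat\theta_k\,\varphi_k.$$
We first give a bound valid for every sample size. The use of matrix concentration for least squares follows [21].

**Proposition 2.** *Let $\|f\|_{\mathcal H}^2\le Q$, $t>0$ and $0<\epsilon<1$. With probability at least $1-e^{-t}-2(N+1)e^{-n\epsilon^2/(3\kappa(\tau))}$,*
$$\|\widehat f_{\tau,\alpha}-f\|\le\frac{1+\epsilon}{1-\epsilon}\sqrt{F_{t,Q}(\tau,\alpha)}.$$

*Proof.* Write $f=\sum\theta_k\varphi_k$ and $f_0=\sum_{k>N}\theta_k\varphi_k$. We have $\|f_0\|^2\le\tau Q$ and $f_0^2\le Q\sum_{k>N}\mu_k\varphi_k^2$. So (10) applies to the vector $(\varphi_1,\dots,\varphi_N,f_0/\sqrt{\tau Q})(X_i)$, with $\kappa=\kappa(\tau)$.

Let $A=(\varphi_k(X_i))_{i\le n,\,k\le N}$ and $G=A^TA/n$. Outside the exceptional event of (10),
$$G\succeq(1-\epsilon)\mathrm{Id},\qquad|A^Tf_0(X)/n|\le\epsilon\sqrt{\tau Q}.$$
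Fix such a design. Then
$$\widehat\theta=(\theta_k)_{k\le N}+\zeta+G^{-1}A^Tf_0(X)/n,\qquad \zeta=G^{-1}A^T\eta/n.$$
The third term contributes at most $\epsilon\sqrt{\tau Q}/(1-\epsilon)$ to the error. The vector $\zeta$ satisfies the hypothesis of Lemma 2 with $v/(1-\epsilon)$ in place of $v$.

With $h_k=h(\tau/\mu_k,\alpha)$, which vanishes for $k>N$, the rest of the error is $\sum_k(h_k\zeta_k-(1-h_k)\theta_k)\varphi_k$. By (8), Lemma 2 applies with $\beta=\tau Q$ and $L=\mathrm{diag}(h_k)$. It bounds the squared norm of this sum by $F_{t,Q}(\tau,\alpha)/(1-\epsilon)$, with probability at least $1-e^{-t}$. Adding the two contributions gives the result. ∎

**Theorem 1.** *Let $\mathcal H$ be the RKHS of a Mercer kernel of infinite rank, and let $0<B\le\infty$. If $\delta\le1/2$ and $\log(1/\delta)=o(n)$, then*
$$r_n(\delta)^2=(1+o(1))\,\mathcal R\big(\log(1/\delta),Q\big).$$
*The bound is attained by $\widehat f_{\tau,\alpha}$ for suitable $\tau$ and $\alpha$.*

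*Proof.* The lower bound is Proposition 1, applied with any finite $B$ if $B=\infty$.

Write $\mathcal R=\mathcal R(t,Q)$. By Lemma 1, for large $n$ there is a pair $(\tau_0,\alpha)$ with $F_{t+1,Q}(\tau_0,\alpha)\le(1+\epsilon)\mathcal R$. Let $\tau=\tau_0+\epsilon\mathcal R/Q$. Then
$$F_{t+1,Q}(\tau,\alpha)\le(1+2\epsilon)\mathcal R,\qquad \tau\to0,\qquad \tau\ge(1+\epsilon/2)\tau_0.$$
Each $k$ with $\mu_k>\tau$ contributes at least $v/C_\epsilon$ to $F_{t+1,Q}(\tau_0,\alpha)$, by Lemma 1(a). Hence $N\le C_\epsilon\mathcal R/v$.

By (3), $n/\kappa(\tau)$ is of larger order than $\mathcal R/v$. On the other hand, $t+\log(N+1)=O(\mathcal R/v)$. So Proposition 2, applied with $t+1$, has failure probability at most $\delta/e+o(\delta)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Remark 1.** As $\alpha\to\infty$, the weights tend to Pinsker's weights $(1-\sqrt x)_+$. As $\alpha\to1$, they tend to $(1-x)_+/(1+x)$. The proof uses no property of the interval. Theorem 1 therefore holds on any compact metric space, for any known design law of full support.

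## 5 Regression estimator for bounded functions of low smoothness

We turn to Case B. Here, designs that leave some cells nearly empty cannot be discarded, because their probability may exceed $\delta$.

Let $V$ be the space of step functions on $J$ equal cells, and put
$$|u|_*=\min\{\|f\|_{\mathcal H}:\Pi f=u\},\qquad u\in V.$$
Fix $p\in V$ with $0\le p\le1$. Call a cell *deficient* if $p<1$ on it, and let $b$ be the number of such cells.

Let $\mathcal U$ be the set of random elements $U$ of $V$ that take finitely many values and satisfy $\mathbb EU(x)^2\le B^2$ on the deficient cells. Define
$$\Gamma(\tau,\alpha)=\sup_{U\in\mathcal U}\mathbb E\big[\|U\|^2-\alpha\|\sqrt p\,U\|^2-\tau|U|_*^2\big]\in[0,B^2].$$
The next lemma extends the weighted projection from the other cells to the deficient ones. It is modelled on Parrott's completion theorem [22].

**Lemma 4.** *For $\tau>0$ and $\alpha>1$, there exist a continuous map $\widehat u:V\to V$ and nonnegative quadratic forms $q_1,q_2$ on $V\times V$ such that, with $q=q_1+q_2$:*

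1. *$\|\widehat u(\sqrt p\,u+z)-u\|^2\le\Gamma(\tau,\alpha)+q(u,z)$ whenever $\|u\|_\infty\le B$;*
2. *$q(u,z)\le\tau|u|_*^2+\alpha\|z\|^2$;*
3. *$q_2$ has rank at most $b$, and the $k$-th largest eigenvalue of $q_1(0,\cdot)$ is at most $h(\tau/\mu_k,\alpha)^2$.*

*Proof.* Write $\Pi=P+P'$, where $P'$ projects on the step functions supported on the deficient cells. Let $T=\sum\mu_k\varphi_k\otimes\varphi_k$, and let $(\mu_k',\varphi_k')$ be the ordered eigenpairs of $PTP$ on $PV$. Then $0<\mu_k'\le\mu_k$. Bessel's inequality for the orthonormal system $T^{1/2}\varphi_k'/\sqrt{\mu_k'}$ gives $\sum\langle u,\varphi_k'\rangle^2/\mu_k'\le|u|_*^2$.

Let
$$W=\sum_k h(\tau/\mu_k',\alpha)\,\varphi_k'\otimes\varphi_k',\qquad q_1(u,z)=\|W(\sqrt p\,u+z)-Pu\|^2.$$
By (8), the form $\Delta(u,z)=\tau|u|_*^2+\alpha\|z\|^2-q_1(u,z)$ is nonnegative. On the subspace $K=\{(u,-\sqrt p\,u):u\in V\}$, it equals $\tau|u|_*^2+\alpha\|\sqrt p\,u\|^2-\|Pu\|^2$, which is positive definite.

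Let $K_0$ be the $\Delta$-orthogonal complement in $K$ of the subspace where $P'u=0$. It has dimension $b$. Let $\pi$ be the $\Delta$-orthogonal projection of $V\times V$ on $K_0$, and put $q_2=\Delta\circ\pi$. Since $q_2\le\Delta$, properties 2 and 3 hold.

For $y\in V$, let $e(y)$ minimize over $e\in P'V$ the function
$$\sup_{\|u\|_\infty\le B}\big\{\|e-P'u\|^2-q_2(u,y-\sqrt p\,u)\big\}.$$
This function is strongly convex in $e$ and continuous in $(e,y)$. So $e(y)$ is unique and continuous. By the minimax theorem, the minimum equals the supremum of
$$\mathbb E\|P'(u-\mathbb Eu)\|^2-\mathbb Eq_2(\omega),\qquad\omega=(u,y-\sqrt p\,u),$$
over finitely valued random $u$ with $\|u\|_\infty\le B$.

We have $\omega-\mathbb E\omega\in K$. Write $\pi(\omega-\mathbb E\omega)=(U,-\sqrt p\,U)$. Then $P'U=P'(u-\mathbb Eu)$, so $U\in\mathcal U$. Moreover,
$$\mathbb Eq_2(\omega)\ge\mathbb Eq_2(\omega-\mathbb E\omega)=\mathbb E\Delta(U,-\sqrt p\,U).$$
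The minimum is therefore at most $\Gamma(\tau,\alpha)$, and $\widehat u(y)=Wy+e(y)$ has property 1. ∎

**Theorem 2.** *Let $\mathcal H=H^s(I)$ with $0<s\le1/2$, and let $0<B<\infty$. If $\delta\le1/2$ and $\log(1/\delta)=o(n)$, then*
$$r_n(\delta)^2=(1+o(1))\,\mathcal S\big(\log(1/\delta)\big).$$
*If $s<1/2$, then (2) holds.*

*Proof.* The lower bound is Proposition 1. Write $\mathcal S=\mathcal S(t)$ and $M=\mathcal S/v$. By Lemma 1, $M\ge2t$ and $M\ge n^{1/(2s+1)}/C$. Take $J=\lceil n^\beta\rceil$ with $1/(2s+1)<\beta<1$, so that $J^{-2s}=o(\mathcal S)$.

**Step 1: the cost of the design.** Let $n_j$ be the number of design points in cell $j$. Put $\nu=(1-\epsilon)n/J$, and let $p$ take the value $p_j=\min(1,n_j/\nu)$ on cell $j$. With $\psi(p)=p\log p-p+1$, define
$$\ell=\nu\sum_j\psi(p_j)=(1-\epsilon)n\int\psi(p)\,d\rho.$$
A Poisson variable of mean $n/J$ takes a given value $k<\nu$ with probability at most
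$$e^{-(n/J)\psi(kJ/n)}\le e^{-\nu\psi(k/\nu)-(n/J)\psi(1-\epsilon)}.$$
The law of $(n_j)$ is at most $e\sqrt n$ times the law of $J$ independent such variables. Hence, for large $n$,
$$\mathbb E\big[e^\ell(2/\epsilon)^b\big]\le e\sqrt n\Big(1+\frac{2(\nu+1)}\epsilon e^{-(n/J)\psi(1-\epsilon)}\Big)^J\le n.\tag{15}$$
Put $t_X=t+2\epsilon M-\ell$. By (15), $\mathbb P(t_X<\epsilon M)\le ne^{-t-\epsilon M}=o(\delta)$. On this event we set $\widehat f=0$. From now on, $t_X\ge\epsilon M$.

**Step 2: the choice of $(\tau,\alpha)$.** The expectation defining $\Gamma$ is linear in the second moment matrix of $U$. These matrices form a closed convex set. The upper level sets are compact when $\tau>\mu_1$, because $\|u\|^2\le\mu_1|u|_*^2$. By Lemma 1(a) and the minimax theorem,
$$\inf_{\tau,\alpha}(\Gamma+F_{t_X,Q})=\sup_{U\in\mathcal U}\Big\{\mathbb E\|U\|^2+\mathcal R\Big(t_X-\frac{\mathbb E\|\sqrt p\,U\|^2}{2v},\,Q-\mathbb E|U|_*^2\Big)\Big\}.\tag{16}$$

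Take $U$ for which both arguments of $\mathcal R$ are nonnegative. Let $\widetilde U\in\mathcal H$ be its preimage of least norm under $\Pi$, and put
$$\chi_0=\min\big((\mathbb EU^2)^{1/2},B\big),\qquad\chi=\min\big((\mathbb E\widetilde U^2)^{1/2},B\big).$$
By (5), $\|\chi\|_{\mathcal H}^2\le\mathbb E|U|_*^2\le Q$, so $\chi\in\mathcal F$. By (4), $\|\chi-\chi_0\|^2\le CJ^{-2s}=o(\mathcal S)$.

The truncation in $\chi_0$ acts only where $p=1$. By the first inequality of Lemma 1(b), the expression in braces in (16) is therefore at most
$$\|\chi_0\|^2+\mathcal R\big(t_X-\|\sqrt p\,\chi_0\|^2/2v,\ Q-\|\chi\|_{\mathcal H}^2\big).$$
Since $\psi(p)+py\ge1-e^{-y}$, we have
$$\ell+\|\sqrt p\,\chi_0\|^2/2v\ge(1-\epsilon)\mathcal D(\chi_0).$$
The left side is at most $t+2\epsilon M$. Thus $\mathcal D(\chi_0)\le M$, and $\|\chi_0\|^2\le C\mathcal S$ by (9). It follows that $\int|\chi^2-\chi_0^2|\,d\rho=o(\mathcal S)$, and so $|\mathcal D(\chi)-\mathcal D(\chi_0)|=o(M)$.

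Consequently, (16) is at most $\mathcal S(t+4\epsilon M)+o(\mathcal S)$, uniformly in the design. Apply Lemma 1(b) with $\sqrt\epsilon$ in place of $\epsilon$. We can then choose $(\tau,\alpha)$, depending only on the counts $n_j$, such that
$$\Gamma(\tau,\alpha)+F_{t_X,Q}(\tau,\alpha)\le(1+C\sqrt\epsilon)\,\mathcal S\le2\mathcal S.\tag{17}$$
Since $t_X\ge\epsilon M$, this forces $\alpha\le1/\epsilon$.

**Step 3: the estimator.** Let $\overline Y\in V$ be the cell averages of the responses, with value zero on empty cells. Put
$$\widehat f=\widehat u(\sqrt p\,\overline Y).$$
For $f\in\mathcal F$, let $u=\Pi f$ and $f_0=f-u$. Then $\sqrt p\,\overline Y=\sqrt p\,u+\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are $\sqrt p$ times the cell averages of the $\eta_i$ and of the $f_0(X_i)$.

Since $p_j\le n_j/\nu$, the vector $\zeta$ satisfies, given the design, the hypothesis of Lemma 2 with $v/(1-\epsilon)$. Write $q(u,z)=\|a+Lz\|^2$ and $\alpha'=(1+\epsilon)\alpha$. By Lemma 4, all eigenvalues of $L^*L$ are at most $\alpha$. By interlacing, the $(k+b)$-th is at most $h(\tau/\mu_k,\alpha)^2$. Hence
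$$-\alpha'\log\det(\mathrm{Id}-L^*L/\alpha')\le\alpha'b\log(2/\epsilon)+\sum_k\Phi(\tau/\mu_k,\alpha).$$
Lemma 2, applied with $\alpha'$, now gives
$$\mathbb P\Big(q(u,\zeta)>\frac{1+\epsilon}{1-\epsilon}F_{t_X,Q}(\tau,\alpha)\ \Big|\ X\Big)\le(2/\epsilon)^be^{-t_X}.$$
By (15), the mean of the right side is at most $ne^{-t-2\epsilon M}=o(\delta)$.

It remains to control $\zeta'$. We have $\|\zeta'\|^2\le\frac2n\sum f_0(X_i)^2$, with $|f_0|\le2B$ and $\|f_0\|^2=o(\mathcal S)$. For fixed $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum f_0(X_i)^2\Big)\le\exp\big(n\lambda e^{4\lambda B^2}\|f_0\|^2\big)=e^{o(M)}.$$
Take $\lambda=2/(\epsilon\sigma)^2$. Then $\|\zeta'\|^2\le2\epsilon^2\mathcal S$ outside an event of probability at most $e^{-M}=o(\delta)$.

Outside the three exceptional events, Lemma 4 and (17) give
$$\|\widehat f-f\|\le\sqrt{\Gamma+q(u,\zeta)}+\sqrt\alpha\,\|\zeta'\|+\|f_0\|\le(1+C\sqrt\epsilon)\sqrt{\mathcal S}.$$
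All the estimates are uniform in $f\in\mathcal F$. This proves the first assertion.

**Step 4: the case $s<1/2$.** By (9), $\mathcal S\le F_{t,Q}(\tau,\alpha)$ whenever $\alpha\ge\alpha_*$.

Conversely, for $0\le t_2\le t$, let $\chi$ be $B$ times the indicator of an interval, chosen so that $\mathcal D(\chi)=t_2$. Then $\|\chi\|^2=2\alpha_*vt_2$ and $\|\chi\|_{\mathcal H}^2\le C(t/n)^{1-2s}\to0$. By the minimax theorem,
$$(1+o(1))\,\mathcal S\ge\sup_{0\le t_2\le t}\big\{2\alpha_*vt_2+\mathcal R(t-t_2,Q)\big\}=\inf_{\tau,\alpha}\Big\{\tau Q+2\max(\alpha,\alpha_*)vt+v\sum_k\Phi(\tau/\mu_k,\alpha)\Big\}.$$
Since $\Phi$ is nonincreasing in $\alpha$, this infimum is the one in (2). ∎

## 6 Examples

**Example 1: Sobolev functions.** Weyl's law gives $\mu_k\sim\omega k^{-2s}$, with $\omega=\frac12(2/\pi)^{2s}$ when $s$ is an integer. For other $s$, the existence of $\omega$ follows from scaling, since the eigenvalue count of the top order seminorm is subadditive in the length of the interval.

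By the layer cake formula,
$$\sum_k\Phi(\tau/\mu_k,\alpha)=\int_0^1\frac{2h}{1-h^2/\alpha}\ \#\Big\{k:\frac\tau{\mu_k}<\frac{(1-h)^2}{1-h^2/\alpha}\Big\}\,dh.$$
As $\tau\to0$, this is equivalent to $(\omega/\tau)^{1/(2s)}\mathcal I_s(\alpha)$, where
$$\mathcal I_s(\alpha)=\int_0^1\frac{2h(1-h)^{1/s}}{(1-h^2/\alpha)^{1+1/(2s)}}\,dh.$$
The equivalence is uniform in $\alpha$, because the last integrand is at most $2(1-h)^{1/(2s)-1}$. Minimizing in $\tau$, we obtain for $s\ne1/2$
$$r_n(\delta)^2\sim\inf_{\alpha}\big\{P_n(\alpha)+2\alpha vt\big\},\qquad P_n(\alpha)=(2s+1)(\omega Q)^{\frac1{2s+1}}\Big(\frac{v\,\mathcal I_s(\alpha)}{2s}\Big)^{\frac{2s}{2s+1}}.\tag{18}$$
The infimum is over $\alpha>1$ if $s>1/2$, and over $\alpha\ge\alpha_*$ if $s<1/2$. In particular, the order $(t/n)^{s/(2s+2)}$ of [1] becomes $n^{-s/(2s+1)}+\sqrt{t/n}$.

Pinsker's risk is $P_n=P_n(\infty)$. The formula for $\mathcal I_s$ gives $P_n(\alpha)<P_n/(1-1/\alpha)$, while
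$$\inf_{\alpha>1}\Big\{\frac{P_n}{1-1/\alpha}+2\alpha vt\Big\}=\big(\sqrt{P_n}+\sqrt{2vt}\big)^2.$$
So for $s>1/2$ and $vt\asymp P_n$, the concentration bound is too large by a constant factor. For instance, $\mathcal I_1(\alpha)=2\alpha(\sqrt\alpha\arcsin\alpha^{-1/2}-1)$. For $s=1$ and $2vt=P_n$, formula (18) gives about $2.72\,P_n$, against $4P_n$.

**Example 2: a transition at low smoothness.** Let $s<1/2$. The function $P_n(\alpha)$ is convex, since $\mathcal I_s$ is log-convex. Put $t_*=-P_n'(\alpha_*)/(2v)$, which is a constant multiple of $n^{1/(2s+1)}$.

For $t\le t_*$, the constraint $\alpha\ge\alpha_*$ in (18) is inactive, and the value of $B$ plays no role. For $t\ge t_*$,
$$r_n(\delta)^2\sim P_n(\alpha_*)+\frac{B^2}{1-e^{-B^2/2\sigma^2}}\cdot\frac{\log(1/\delta)}n .$$
Thus the dependence on $\|f\|_\infty$ in [1, Theorem 1] disappears from the optimal bound when $s>1/2$. When $s<1/2$, no estimator avoids it at high confidence.

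**Example 3: bandlimited functions.** Let $\mathcal H$ consist of the restrictions to $I$ of $c$-bandlimited functions, with the norm of $L^2(\mathbb R)$. Its reproducing kernel is the Sinc kernel, and Widom's formula [23] gives $\log(1/\mu_k)\sim2k\log k$. Let $d=\log n/(2\log\log n)$. Then
$$r_n(\delta)^2\sim\frac{\sigma^2d\,y}{n},\qquad\text{where } y\ge1\text{ solves }\ y-1-\log y=\frac{2\log(1/\delta)}{d}.$$

To see this, note that $dy=\inf_{\alpha>1}\{2\alpha t-d\alpha\log(1-1/\alpha)\}$. Also, $(1+o(1))d$ eigenvalues exceed any threshold of the form $n^{-1+o(1)}$. Taking $\tau=v$ in Theorem 1 gives the upper bound.

For the lower bound, if $t\ge d^2$ then $dy\sim2t$, and $\mathcal R(t,Q)\ge2vt$ suffices. Otherwise, nearly optimal pairs have $\tau=O(vd^2)$. So $(1+o(1))d$ weights are at least some $h_0\to1$, and the substitution $\alpha=h_0^2\alpha'$ gives $F_{t,Q}\ge(1-o(1))\,v\,dy$.
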